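\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PrivATE}{\textsc{PrivATE}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\step}[1]{\textcircled{\scriptsize #1}}

\title{\PrivATE{} Revisited: A Short Proof of a Corrected Guarantee\\ for Private Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals (CIs) for the average treatment effect (ATE) are often computed from records that may not be disclosed. The main theorem of Schr\"oder, Hartenstein and Feuerriegel (2025) asserts that their \PrivATE{} interval is asymptotically valid and $(\varepsilon,\delta)$-differentially private. As printed, this theorem is false: privacy fails at every sample size, even with known nuisance functions. We give a short, elementary proof of a corrected theorem for the same estimators and the same noise. It has three steps: (i)~privacy of the ATE estimate, (ii)~privacy of the variance estimate, and (iii)~coverage. The first two follow from one comparison of Gaussian densities and need no theory of influence functions or smooth sensitivity. The correction moves one truncation, which leaves the interval unchanged with probability tending to one. It also requires stable nuisance learners, an explicit minimum sample size, little-$o$ rates, and suprema taken over an interval of outcomes. Counterexamples show that none of these changes can simply be dropped. For unstable learners, we obtain privacy and validity with a different interval of the same asymptotic width.
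\end{abstract}

\section{Introduction}

A study of a medical treatment usually reports an estimate of the \emph{average treatment effect (ATE)} together with a \emph{confidence interval (CI)}. Both the midpoint and the width of the interval depend on patient records, so both can disclose them. \emph{Differential privacy (DP)} limits such disclosure \citep{DR14}.

\citet{SHF25} proposed \PrivATE{} for this task. It perturbs the augmented inverse probability weighting (AIPW) estimate and its estimated variance with Gaussian noise proportional to their gross-error sensitivities. Their main result, Theorem~4.6, states that the resulting CI is private and valid.

The \emph{challenge} is that the two noise scales depend on the data. The original proof has three layers. It removes the nuisance estimates with a formula for two-stage influence functions \citep{ZGR12}. It bounds the smooth sensitivity by a general theorem on M-estimators \citep{AM21}. It then applies the smooth-sensitivity mechanism \citep{NRS07}.

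Here, we replace these layers by a direct argument. The range of the AIPW score is an interval of length at least two, so neither noise scale can be small. Replacing one record therefore moves each estimate \emph{and its gross-error sensitivity} by an $O(1/n)$ fraction of that sensitivity, provided the learner is stable. Privacy can then be read off the ratio of two normal densities.

We do \emph{not} prove the printed theorem, because it is false (Section~\ref{sec:counter}). We prove a corrected version and justify each difference by a counterexample.

\textbf{Our main contributions:} (1)~We give an elementary proof of the corrected theorem, with the original noise constants and an explicit sample-size condition. The only facts about DP that it cites are composition and post-processing. (2)~We refute the printed statement and determine the order of stability that its noise requires. (3)~We give a different private and valid CI for learners without any stability.

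\section{Related work}

Three lines of work are relevant: (i)~private ATE estimation, (ii)~data-dependent noise, and (iii)~inference with stable learners.

\textbf{Differentially private ATE estimation:} The closest work is \citet{SHF25}, from which we take the estimators and their calibration. \citet{LGPM19} and \citet{SWG26} train a private propensity model and then add noise of a fixed, worst-case scale. \citet{LEBJ25} point out that one record can alter a non-private nuisance model arbitrarily. They control this by averaging models over folds, and they also construct CIs. These three works analyze other mechanisms and do not cover the noise of \PrivATE{}.

\textbf{Data-dependent noise:} The principle that noise may be scaled by any slowly varying upper bound on the local sensitivity is due to \citet{NRS07}. See \citet{BDRS18} and \citet{HMB24} for Gaussian versions. Our Lemma~\ref{lem:gauss} is an instance of this principle, which we prove directly. The calibration in \PrivATE{} comes from \citet[Theorem~1]{AM21}, who builds on \citet{CH12}. That theorem assumes a minimum sample size, which is not carried over in \citet{SHF25}.

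\textbf{CIs for the ATE:} The AIPW estimator is due to \citet{RRZ94}. Our error decomposition and rate condition are standard \citep{CCD18}. Uniform stability was introduced by \citet{BE02}, and \citet{CSA22} show that stability can replace sample splitting. Our Lemma~\ref{lem:clt} specializes their double-centering argument. Related second-moment bounds appear in \citet{FV18} and \citet{BKZ20}.

\textbf{Research gap:} We know of no earlier correction or alternative proof of the \PrivATE{} theorem. The step that shortens our proof is the direct check that both gross-error sensitivities vary slowly (Lemmas~\ref{lem:range} and~\ref{lem:swap}).

\section{Problem formulation}

\textbf{Notation:} For a function $f$ of one record, $\Pn f$ is its average over the dataset, and $Pf$ is its integral under $P$ with $f$ held fixed. We write $\|f\|_2$ for the $L_2(P)$ norm and $\|f\|_\infty$ for the supremum of $|f|$ over the whole domain. We let $t_+=\max\{0,t\}$ and $q=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$.

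\textbf{Setting:} The dataset $D$ consists of $n\ge2$ records $Z_i=(X_i,A_i,Y_i)$ with covariates, a binary treatment and a bounded outcome. After rescaling, the records lie in $\mathcal Z=\mathcal X\times\{0,1\}\times[0,1]$. Discrete outcomes are allowed, but suprema always run over all of $\mathcal Z$. For statements about coverage, the records are i.i.d.\ from $P$. Let $\pi(x)=P(A=1\mid X=x)$ and $\mu_a(x)=\E[Y\mid X=x,A=a]$. Under positivity, consistency and unconfoundedness, the ATE equals $\tau=\E[\mu_1(X)-\mu_0(X)]$.

A learner maps $D$ to nuisances $\hat\eta=(\hat\mu_0,\hat\mu_1,\hat\pi)$ with values in $[0,1]^2\times[c,1-c]$, where $c>0$ is fixed. It may use a random seed or auxiliary data independent of $D$. The AIPW score factorizes as
\begin{equation}\label{eq:score}
\Gamma_D(x,a,y)=\Big(\frac{a}{\hat\pi(x)}-\frac{1-a}{1-\hat\pi(x)}\Big)\big(y-\bar\mu(x)\big),
\qquad \bar\mu:=(1-\hat\pi)\hat\mu_1+\hat\pi\hat\mu_0 .
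\end{equation}
The two estimates and their gross-error sensitivities are
\[
\hat\tau=\Pn\Gamma_D,\qquad \hat\sigma^2=\Pn\phi^2,\qquad
\gamma_\tau=\|\phi\|_\infty,\qquad \gamma_\sigma=\|\phi^2-\hat\sigma^2\|_\infty,
\qquad\text{where }\phi:=\Gamma_D-\hat\tau .
\]

\textbf{Objective:} We want a private CI that is \emph{valid}, meaning that its coverage tends to $1-\alpha$ as $n\to\infty$ with the privacy budget fixed. For validity only, we use the usual rate condition:
\begin{itemize}
\item[(R)] $\hat\eta$ converges in $L_2(P)$, in probability, to a fixed limit whose score $\Gamma_*$ has variance $\sigma^2>0$, and
\[
\mathcal E_n:=\|\hat\pi-\pi\|_2\,\big(\|\hat\mu_0-\mu_0\|_2+\|\hat\mu_1-\mu_1\|_2\big)=o_P(n^{-1/2}).
\]
\end{itemize}
If the true score is not constant, (R) holds for errors $o_P(n^{-\beta_\mu})$ and $o_P(n^{-\beta_\pi})$ with $\beta_\mu,\beta_\pi\ge0$ and $\beta_\mu+\beta_\pi\ge\frac12$.

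\subsection{Differential privacy}

Datasets $D,D'\in\mathcal Z^n$ are \emph{neighbors} if they differ in one record. A prime marks a quantity computed from $D'$.

\begin{definition}[Differential privacy]
A randomized map $M$ is $(\varepsilon,\delta)$-DP if $\Pr(M(D)\in E)\le e^\varepsilon\Pr(M(D')\in E)+\delta$ for all neighbors and all measurable $E$.
\end{definition}

\begin{definition}[Stability]
The learner is \emph{$\kappa$-stable} if $\|\Gamma_D-\Gamma_{D'}\|_\infty\le\kappa/n$ for all neighbors and all values of its auxiliary inputs. Here $\kappa$ may depend on $n$.
\end{definition}

Nuisances that are known, or fitted by any method on a separate sample, have $\kappa=0$. Positive $\kappa$ allows non-private fitting on $D$ itself. Throughout Section~\ref{sec:main}, the learner is $\kappa$-stable and $k:=3\kappa+2$.

\subsection{Problem statement}

Split the budget as $\varepsilon=\varepsilon_1+\varepsilon_2$ and $\delta=\delta_1+\delta_2<1$, with all parts positive. Put
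\[
L_j=\ln\frac2{\delta_j},\qquad b_j=\frac{5\sqrt{2L_j\ln n}}{\varepsilon_jn},\qquad w=nb_1^2=\frac{50L_1\ln n}{n\varepsilon_1^2}.
\]
With fresh independent standard normals $U_1,U_2$, \PrivATE{} computes
\[
\hat\tau_\DP=\hat\tau+b_1\gamma_\tau U_1,\qquad S=\hat\sigma^2+b_2\gamma_\sigma U_2,\qquad \hat\sigma^2_\DP=S_+ .
\]
Write $\CI(V)=[\hat\tau_\DP\pm q\sqrt{V/n}]$, and let
\[
\hat V_\DP=S_++w\gamma_\tau^2,\qquad\qquad \hat V^*=(S+w\gamma_\tau^2)_+ .
\]
Theorem~4.6 of \citet{SHF25} claims that $\CI(\hat V_\DP)$ is valid and $(\varepsilon,\delta)$-DP whenever the nuisance rates satisfy $\beta_\mu+\beta_\pi\ge\frac12$. Its proof treats $\hat V_\DP$ as a post-processing of $\hat\sigma^2_\DP$. However, $\gamma_\tau$ depends on the data, and the width reveals it exactly when $S\le0$. We therefore truncate last and release $\CI(\hat V^*)$. The two intervals are identical whenever $S\ge0$.

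\section{Our analysis of \PrivATE{}}\label{sec:main}

\subsection{Overview}

We follow the three steps of the construction. \step{1}~\textbf{ATE estimate:} $\hat\tau_\DP$ is private ($\rightarrow$ Theorem~\ref{thm:ate}). \step{2}~\textbf{Variance estimate:} the noise in $S$ hides both $\hat\sigma^2$ and the added term $w\gamma_\tau^2$ ($\rightarrow$ Theorem~\ref{thm:var}). \step{3}~\textbf{Interval:} composition gives privacy, and Slutsky's theorem gives coverage ($\rightarrow$ Theorem~\ref{thm:main}). All proofs are in Supplement~\ref{app:proofs}.

\subsection{Mathematical preliminaries}

The first lemma says when a statistic may be perturbed at a data-dependent scale.

\begin{lemma}[Comparing two Gaussians]\label{lem:gauss}
Let $T$ and $G>0$ be real statistics with $|T-T'|\le sG/n$ and $|G-G'|\le rG/n$ for all ordered pairs of neighbors. Let $\varepsilon>0$, $\delta\in(0,1)$, $L=\ln(2/\delta)$ and $b=5\sqrt{2L\ln n}/(\varepsilon n)$. If
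\[
n\ge r\max\{1,12L/\varepsilon\}\qquad\text{and}\qquad 4\ln n\ge s^2\max\{1,\varepsilon/L\},
\]
then $T+bGU$ with $U\sim\mathcal N(0,1)$ is $(\varepsilon,\delta)$-DP.
\end{lemma}

The next two lemmas verify its hypotheses for the AIPW estimator.

\begin{lemma}[The scales are not small]\label{lem:range}
On every dataset, $1\le\gamma_\tau\le2/c$ and $\gamma_\tau^2/2\le\gamma_\sigma\le\gamma_\tau^2$.
\end{lemma}

\begin{lemma}[Replacing one record]\label{lem:swap}
Let $n\ge k^2$. Passing from $D$ to a neighbor changes each of $\hat\tau$ and $\gamma_\tau$ by at most $k\gamma_\tau/n$. It changes $\hat\sigma^2$, $\gamma_\tau^2$ and $\gamma_\sigma$ by at most $2k\gamma_\sigma/n$, $6k\gamma_\sigma/n$ and $8k\gamma_\sigma/n$, respectively.
\end{lemma}

Coverage rests on the non-private limit theorem, which we also prove.

\begin{lemma}[Asymptotic normality]\label{lem:clt}
If \textup{(R)} holds and $\kappa=o(\sqrt n)$, then $\sqrt n(\hat\tau-\tau)\to\mathcal N(0,\sigma^2)$ in distribution and $\hat\sigma^2\to\sigma^2$ in probability.
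\end{lemma}

\subsection{Guarantees}

For a constant $v\ge0$, we say that the sample-size condition $\mathrm N(v)$ holds if
\[
n\ge\frac{96kL_j}{\varepsilon_j}\qquad\text{and}\qquad
\ln n\ge(1+3v)^2k^2\max\Big\{1,\frac{\varepsilon_j}{L_j}\Big\}\qquad\text{for }j=1,2.
\]

\subsection*{\step{1} Privacy of the ATE estimate}

\begin{theorem}\label{thm:ate}
Under $\mathrm N(0)$, the estimate $\hat\tau_\DP$ is $(\varepsilon_1,\delta_1)$-DP.
\end{theorem}

\subsection*{\step{2} Privacy of the variance estimate}

\begin{theorem}\label{thm:var}
Under $\mathrm N(v)$, the statistic $S+v\gamma_\tau^2$ is $(\varepsilon_2,\delta_2)$-DP. In particular, $\hat\sigma^2_\DP$ is $(\varepsilon_2,\delta_2)$-DP under $\mathrm N(0)$, and so is $\hat V^*$ under $\mathrm N(w)$.
\end{theorem}

\subsection*{\step{3} Privacy and validity of the CI}

\begin{theorem}[Corrected \PrivATE{} theorem]\label{thm:main}
\leavevmode
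\begin{enumerate}
\item[\textup{(a)}] Under $\mathrm N(w)$, the interval $\CI(\hat V^*)$ is $(\varepsilon,\delta)$-DP.
\item[\textup{(b)}] If \textup{(R)} holds and $\kappa=o(\sqrt n)$, then $\CI(\hat V^*)$ and $\CI(\hat V_\DP)$ are both valid, and they coincide with probability tending to one.
\end{enumerate}
In particular, if \textup{(R)} holds and $\kappa=o(\sqrt{\ln n})$, then for every budget $\CI(\hat V^*)$ is valid, and it is $(\varepsilon,\delta)$-DP for all large $n$.
\end{theorem}

\textbf{Remark:} One can instead keep the printed truncation and replace $\gamma_\tau$ in $\hat V_\DP$ by a constant, such as $2/c$ or the population gross-error sensitivity. The post-processing argument is then correct. The same proof gives validity, and it gives privacy under the weaker condition $\mathrm N(0)$.

\textbf{Remark:} With nuisances fitted on a separate sample, Theorem~\ref{thm:main} protects $D$. If the fitting is itself $(\varepsilon,\delta)$-DP, as in the sample-splitting variant of \citet{SHF25}, then the separate sample is protected too, by post-processing.

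\section{Counterexamples}\label{sec:counter}

We now justify each difference between Theorem~\ref{thm:main} and the printed claim.

\textbf{Setup:} Let $X$ be constant, let $A$ be a fair coin, and let $Y$ be uniform on $[0,1]$ and independent of $A$. Then $\pi=\mu_0=\mu_1=\frac12$ and $\tau=0$, and the true score is $(2a-1)(2y-1)$. Let $D$ consist of $n$ treated records with outcome $\frac12$. Let $D'$ be $D$ with the first outcome changed to $1$.

\textbf{(1) The printed interval is not private:} Use the true nuisances, so that every rate assumption holds. On $D$ we have $\hat\tau=\hat\sigma^2=0$ and $\gamma_\tau=\gamma_\sigma=1$. Hence $\hat V_\DP=w$ with probability $\frac12$. On $D'$ we have $\gamma_\tau'=1+1/n$, so $\hat V_\DP>w$ surely. The width determines $\hat V_\DP$. Thus $\CI(\hat V_\DP)$ violates $(\varepsilon,\delta)$-DP for every $n\ge2$, every $\varepsilon$ and every $\delta<\frac12$. This includes the sample sizes at which $\hat\tau_\DP$ and $\hat\sigma^2_\DP$ are both private.

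\textbf{(2) Accuracy does not replace stability:} Let $\kappa\le\sqrt n$ and $\kappa/\sqrt{\ln n}\to\infty$. Take
\[
\hat\pi=\tfrac12,\qquad \hat\mu_0=\hat\mu_1=\tfrac12+\tfrac{\kappa}{2n}\big(Y_1-\tfrac12\big).
\]
This learner is $\kappa$-stable, and its uniform error is at most $n^{-1/2}$ on every dataset. We get $\hat\tau=0$ and $\hat\tau'=(2-\kappa)/(2n)$, while the noise has standard deviation $O(\sqrt{\ln n}/n)=o(\kappa/n)$. The probability that the midpoint exceeds $-\kappa/(4n)$ therefore tends to $1$ on $D$ and to $0$ on $D'$. Privacy fails for all large $n$, so the order $\sqrt{\ln n}$ in Theorem~\ref{thm:main} cannot be improved.

\textbf{(3) A minimum sample size is needed:} Use the true nuisances, fix $n$, and let all parts of the budget tend to zero, so that $b_1\to\infty$. Then $\Pr(\hat\tau_\DP>b_1)$ tends to $\Phi(-1)$ on $D$ and to $\Phi(-n/(n+1))$ on $D'$. DP would force these limits to agree.

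\textbf{(4) Big-$O$ rates do not suffice when $\beta_\mu+\beta_\pi=\frac12$:} For $n\ge256$, take $\hat\pi=\hat\mu_0=\hat\mu_1=\frac12+n^{-1/4}$. By \eqref{eq:bias} below, $\sqrt n(P\Gamma_D-\tau)\to4$. The rest of the coverage proof is unchanged, so the coverage tends to $\Pr(|U_1+4/\sigma|\le q)<1-\alpha$.

\textbf{(5) Suprema over a discrete outcome set do not suffice:} Let $Y$ be a fair coin instead, use the true nuisances, and take suprema over $y\in\{0,1\}$ only. Let $n$ be even, with all records treated and half of the outcomes equal to $1$. Then $\phi^2\equiv1$, so $\gamma_\sigma=0$ and $\hat V^*=1+w$ surely. After one outcome is flipped, $\gamma_\sigma>0$ and this value has probability zero.

\section{Discussion}

\textbf{Impact \& limitations:} The repair changes one line of \PrivATE{} and adds no noise. We have not optimized the constants. For $\kappa=0$, $\varepsilon_j=0.25$ and $\delta_j=5\cdot10^{-6}$, condition $\mathrm N(0)$ holds for $n\ge10^4$ and $\mathrm N(w)$ holds for $n\ge6\cdot10^5$. Our results thus do not certify the smaller experiments of \citet{SHF25}. Stability is a real restriction for learners fitted on $D$. Supplement~\ref{app:ext} removes it, at the price of a different mechanism and a slightly stronger rate condition.

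\textbf{Conclusion:} The printed \PrivATE{} theorem is false, but a corrected version holds with the original noise. Its privacy follows from the range of the AIPW score, the effect of one record on an average, and a ratio of normal densities.

\appendix

\section{Background}

We use two textbook properties of DP \citep[Proposition~2.1 and Theorem~3.16]{DR14}.

\textbf{Post-processing:} A fixed function of an $(\varepsilon,\delta)$-DP output is $(\varepsilon,\delta)$-DP.

\textbf{Composition:} If two mechanisms with independent noise are $(\varepsilon_1,\delta_1)$-DP and $(\varepsilon_2,\delta_2)$-DP, then the pair is $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$-DP.

In all privacy proofs we fix the auxiliary inputs of the learner. Averaging over them at the end preserves the inequality that defines DP.

\section{Proofs}\label{app:proofs}

\subsection{Proofs of the supporting lemmas}

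\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Put $\ell=\sqrt{2L}\ge1$, $\rho=r/n\le1$ and $d=s/(nb)=s\varepsilon/(5\ell\sqrt{\ln n})$. Let $p,p'$ be the output densities on $D,D'$. Consider a point $t=T+bGu$ with $|u|\le\ell$. The hypotheses for the pair $(D',D)$ give
\[
\frac{t-T'}{bG'}=u+\xi,\qquad |\xi|=\Big|\frac{G-G'}{G'}\,u+\frac{T-T'}{bG'}\Big|\le\rho\ell+d .
\]
Since $G'/G\le1+\rho$, we obtain
\[
\ln\frac{p(t)}{p'(t)}=\ln\frac{G'}{G}+u\xi+\frac{\xi^2}2
\le\rho+(\rho\ell^2+d\ell)+(\rho^2\ell^2+d^2)
\le3\rho\ell^2+d\ell+d^2 .
\]
By the conditions on $n$, the last three terms are at most $\varepsilon/2$, $2\varepsilon/5$ and $2\varepsilon/25$. So $p(t)\le e^\varepsilon p'(t)$. Under $p$, the remaining points have probability $\Pr(|U|>\ell)\le2e^{-L}=\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Fix $(x,a)$ in \eqref{eq:score} and let $y$ run over $[0,1]$. Since $\bar\mu(x)\in[0,1]$, the score sweeps an interval that contains $0$. Its length is $1/\hat\pi(x)$ if $a=1$ and $1/(1-\hat\pi(x))$ if $a=0$, and one of these is at least $2$. Hence the whole range of $\Gamma_D$ is an interval of length at least $2$ inside $[-1/c,1/c]$. This interval contains the average $\hat\tau$. Thus $1\le\gamma_\tau\le2/c$, and $\phi^2$ has infimum $0$ and supremum $\gamma_\tau^2$. It follows that $\gamma_\sigma=\max\{\hat\sigma^2,\gamma_\tau^2-\hat\sigma^2\}\in[\gamma_\tau^2/2,\gamma_\tau^2]$.
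\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Write $\gamma=\gamma_\tau$, $\psi=\Gamma_{D'}-\hat\tau$ and $\Delta=\hat\tau'-\hat\tau=\Pn'\psi$, so that $\phi'=\psi-\Delta$. Stability and $\gamma\ge1$ give $\|\psi-\phi\|_\infty\le\kappa\gamma/n$. Since $\Pn\phi=0$ and one record changes, $|\Pn'\phi|\le2\gamma/n$. Therefore
\[
|\Delta|\le(\kappa+2)\gamma/n,\qquad |\gamma'-\gamma|\le\|\phi'-\phi\|_\infty\le(2\kappa+2)\gamma/n,
\]
and both bounds are at most $k\gamma/n$.

If $\|f-\phi\|_\infty\le t\gamma$ with $t\le1$, then $\|f^2-\phi^2\|_\infty\le3t\gamma^2$. We apply this to $f=\psi$ and $f=\phi'$. With $(\hat\sigma')^2=\Pn'\psi^2-\Delta^2$ and $n\ge k^2$, we get
\begin{align*}
|(\hat\sigma')^2-\hat\sigma^2|&\le\|\psi^2-\phi^2\|_\infty+|\Pn'\phi^2-\Pn\phi^2|+\Delta^2\le(3\kappa+1+1)\gamma^2/n=k\gamma^2/n,\\
|(\gamma')^2-\gamma^2|&\le\|(\phi')^2-\phi^2\|_\infty\le3k\gamma^2/n .
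\end{align*}
By the triangle inequality, $|\gamma_\sigma'-\gamma_\sigma|\le4k\gamma^2/n$. Finally, $\gamma^2\le2\gamma_\sigma$ by Lemma~\ref{lem:range}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Let $f_D=\Gamma_D-\Gamma_*-P(\Gamma_D-\Gamma_*)$. Then $Pf_D=0$, and $\|f_D-f_{D'}\|_\infty\le2\kappa/n$ for neighbors. The score is bounded and Lipschitz in the nuisance values, so (R) gives $e_n^2:=\E\|f_D\|_2^2\to0$. We decompose
\begin{equation}\label{eq:dec}
\hat\tau-\tau=(\Pn-P)\Gamma_*+\Pn f_D+(P\Gamma_D-\tau).
\end{equation}
The central limit theorem applies to the first term. For the last term, conditioning on $X$ gives
\begin{equation}\label{eq:bias}
P\Gamma_D-\tau=P\Big[(\hat\pi-\pi)\Big(\frac{\hat\mu_1-\mu_1}{\hat\pi}+\frac{\hat\mu_0-\mu_0}{1-\hat\pi}\Big)\Big].
\end{equation}
By Cauchy--Schwarz, its absolute value is at most $\mathcal E_n/c=o_P(n^{-1/2})$.

For the middle term, we follow \citet{CSA22}. Draw an independent copy of $D$. Let $D^i$ and $D^{ij}$ be $D$ with the indicated records replaced by their copies. For $i\ne j$, put $g_i=f_{D^i}(Z_i)$ and $g_{ij}=f_{D^{ij}}(Z_i)$. Both have mean zero given all variables other than $Z_i$, and $g_{ij}$ does not involve $Z_j$. Hence
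\[
\E[g_ig_j]=\E[(g_i-g_{ij})(g_j-g_{ji})]\le4\kappa^2/n^2,\qquad \E g_i^2=e_n^2 .
\]
Summing gives $\E(n^{-1/2}\sum_ig_i)^2\le e_n^2+4\kappa^2/n\to0$. Since $|f_D(Z_i)-g_i|\le2\kappa/n$, both $\sqrt n\,\Pn f_D$ and $\Pn f_D^2$ tend to zero in probability. The first limit completes the proof of normality. The second gives $\hat\sigma\to\sigma$, because $\hat\sigma$ differs from the empirical standard deviation of $\Gamma_*$ by at most $(\Pn f_D^2)^{1/2}$.
\end{proof}

\subsection{Proofs of the main theorems}

Since $k\ge2$, each condition $\mathrm N(v)$ implies $n\ge e^{k^2}\ge\max\{k^2,8k\}$. In particular, Lemma~\ref{lem:swap} applies.

\begin{proof}[Proof of Theorem~\ref{thm:ate}]
Apply Lemma~\ref{lem:gauss} with $T=\hat\tau$, $G=\gamma_\tau$ and $s=r=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Apply Lemma~\ref{lem:gauss} with $T=\hat\sigma^2+v\gamma_\tau^2$, $G=\gamma_\sigma$, $s=2k(1+3v)$ and $r=8k$. Taking the positive part is post-processing.
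\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The interval is a fixed function of $(\hat\tau_\DP,\hat V^*)$. This pair is $(\varepsilon,\delta)$-DP by Theorems~\ref{thm:ate} and~\ref{thm:var} and composition.

(b) By Lemma~\ref{lem:range}, $\gamma_\tau$ and $\gamma_\sigma$ are bounded, while $\sqrt n\,b_1$, $b_2$ and $w$ tend to zero. Lemma~\ref{lem:clt} therefore gives $\sqrt n(\hat\tau_\DP-\tau)\to\mathcal N(0,\sigma^2)$, and $S$, $\hat V^*$ and $\hat V_\DP$ all tend to $\sigma^2>0$ in probability. Slutsky's theorem gives validity. The two intervals agree on the event $S\ge0$, whose probability tends to one.

Finally, if $\kappa=o(\sqrt{\ln n})$, then $k^2=o(\ln n)$. As $w\to0$, condition $\mathrm N(w)$ holds for all large $n$.
\end{proof}

\section{Extension to unstable learners}\label{app:ext}

This supplement is not needed for Theorem~\ref{thm:main}. By counterexample~(2), the noise of \PrivATE{} cannot protect arbitrary learners fitted on $D$. We show that another interval can, with the same limiting width. We use subsample-and-aggregate \citep{NRS07}, which \citet{S11} showed can preserve asymptotic efficiency and which \citet{GR25} applied to treatment effects. The aggregator is the exponential mechanism \citep{MT07} with a bounded estimating function, as in \citet{CH12}. The tuning is chosen for a short proof and is not meant for practical sample sizes.

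\subsection{Construction}

Put $B=1/c$, $K=\min\{n-1,\lceil\ln^6n\rceil\}$, $m=\lfloor n/(K+1)\rfloor$ and $h=\sqrt{(\ln n)/m}$. Form disjoint blocks $0,\dots,K$ of $m$ records each. For $i=1,\dots,K$, fit the score $\Gamma_i$ on block $i-1$, and let $T_i$ and $V_i$ be its empirical mean and variance on block $i$. Denote their averages by $\bar T$ and $\bar V$. With $\operatorname{clip}$ the projection onto $[-1,1]$, let
\[
Q(\theta)=\sum_{i=1}^K\operatorname{clip}\Big(\frac{T_i-\theta}{h}\Big).
\]
Draw $\tilde\tau\in[-2B,2B]$ with density proportional to $\exp(-\varepsilon_1|Q(\theta)|/8)$. Let $\tilde V=(\bar V+W)_+$, where $W$ is independent Laplace noise of scale $2B^2/(K\varepsilon_2)$.

\subsection{Result}

\begin{theorem}
The interval $[\tilde\tau\pm q(\tilde V/n)^{1/2}]$ is $(\varepsilon,0)$-DP for every learner and every $n\ge2$. If \textup{(R)} holds and $\E\,\mathcal E_n=O(n^{-\beta})$ for some $\beta>\frac12$, then it is valid and $\tilde V\to\sigma^2$ in probability.
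\end{theorem}

By Cauchy--Schwarz, the extra condition holds for root-mean-square rates with $\beta_\mu+\beta_\pi>\frac12$.

\begin{proof}
\emph{Privacy.} One record affects at most two pairs $(T_i,V_i)\in[-B,B]\times[0,B^2]$. So it changes $Q(\theta)$ by at most $4$ and $\bar V$ by at most $2B^2/K$. The unnormalized density of $\tilde\tau$ and its integral each change by a factor of at most $e^{\varepsilon_1/2}$. The density of $\bar V+W$ changes by a factor of at most $e^{\varepsilon_2}$. Composition and post-processing give the claim.

\emph{The averages.} Note that $Km\sim n$. Apply \eqref{eq:dec} to each $T_i$. The middle terms have mean zero given the earlier blocks and second moment $e_m^2/m$. Their average thus has second moment $e_m^2/(Km)=o(1/n)$. By \eqref{eq:bias}, the last terms satisfy
\begin{equation}\label{eq:sumbias}
\E\sum_{i=1}^K|P\Gamma_i-\tau|=O(Km^{-\beta})=o(n^{-1/2}).
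\end{equation}
Hence $\sqrt n(\bar T-\tau)\to\mathcal N(0,\sigma^2)$. The $V_i$ are bounded and identically distributed, and $V_1\to\sigma^2$ in probability as in Lemma~\ref{lem:clt}. So $\E|\bar V-\sigma^2|\to0$, and $\tilde V\to\sigma^2$ because $K\to\infty$.

\emph{The aggregator.} Given $\Gamma_i$, Hoeffding's inequality yields $\Pr(|T_i-P\Gamma_i|>h/8)\le2n^{-1/(128B^2)}$. By a union bound and \eqref{eq:sumbias}, all $T_i$ lie within $h/4$ of $\tau$ with probability tending to one. On this event, $Q(\theta)=K(\bar T-\theta)/h$ whenever $|\theta-\bar T|\le h/2$.

Let $t=(n\ln n)^{-1/2}$, which is below $h/2$ for large $n$. Then $|Q|\le Kt/(2h)$ within distance $t/2$ of $\bar T$. Since $Q$ is monotone, $|Q|\ge Kt/h$ beyond distance $t$. Given the $T_i$, on the same event,
\[
\Pr(|\tilde\tau-\bar T|>t)\le\frac{4B}{t}\exp\Big(-\frac{\varepsilon_1Kt}{16h}\Big)\longrightarrow0,
\]
because $Kt/h\sim\ln^2n$. Thus $\tilde\tau-\bar T=o_P(n^{-1/2})$, and Slutsky's theorem gives validity.
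\end{proof}

\end{document}
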